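# Delayed Feedback in Distributed Online Optimization: A Short Analysis by Superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Thang and Trystram gave two projection-free algorithms for online convex optimization under adversarial delays, one centralized and one distributed, with regret $O(\sqrt B)$, where $B$ is the total delay. We give a short, self-contained proof of both guarantees for the same algorithms. Because gradient tracking is linear, each delayed gradient can be followed through the network separately, and one estimate then controls both the delay error and the tracking error. With $K$ inner steps, the regret over $T$ rounds in dimension $m$ is at most $2DG\sqrt{mB}+O(T/K)$, where $D$ is the diameter and $G$ the Lipschitz constant. The first term does not depend on the network and the second does not depend on the delays.

**Keywords:** Online Learning · Distributed Learning · Delayed Feedback · Frank–Wolfe Algorithm

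## 1 Introduction

Devices that learn from their own data streams often cannot afford projections, can talk only to their neighbors, and see the outcome of a decision long after making it. Nguyen, Thang and Trystram [9] address these restrictions together with two variants of Meta-Frank–Wolfe: DeLMFW for one agent and De2MFW for a network.

Their analysis of De2MFW treats gradient tracking twice. An induction in two phases bounds the tracking error without delays, and a separate expansion in powers of the communication matrix bounds the effect of the delays. The results are inserted into an unrolled Frank–Wolfe recursion, whose weights must then be estimated. This paper replaces the two treatments by one and avoids the unrolling.

**Model.** There are $n$ agents and a constraint set $\mathcal K\subset\mathbb R^m$. In round $t\in[T]$, agent $i$ plays $x^i_t\in\mathcal K$. It gains access to its loss $f^i_t$ at the end of round $t+d^i_t-1$, where $d^i_t\ge1$ is an arbitrary integer. Put

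$$\mathcal F^i_t=\{s: s+d^i_s-1=t\},\qquad F_t=\frac1n\sum_i f^i_t,\qquad B=\frac1n\sum_{i,t}d^i_t\ \ge T .$$

The regret of agent $i$ is

$$\mathcal R^i_T=\mathbb E\sum_{t=1}^T\big[F_t(x^i_t)-F_t(x^*)\big],$$

where $x^*$ minimizes $\sum_tF_t$ on $\mathcal K$. The expectation is over the algorithm's randomness, if any. Losses, delays and starting points are fixed in advance, which is no restriction for a deterministic algorithm. In the centralized setting $n=1$ and we drop the superscripts.

### 1.1 Our contribution

We prove Theorems 1 and 2 of [9], with the oracle regret that appears in them given the value supplied by Lemma 1 of [9]. The proof uses no result of that paper. It has three steps.

- **One oracle inequality.** The perturbed leader tolerates feedback that is both late and inexact (Lemma 1).
- **One tracking estimate.** Once the iterates are close to consensus (Lemma 2), tracking splits each individual gradient into $n$ nearly equal shares, all with the delay of that gradient (Lemma 3). This is exactly the feedback that Lemma 1 handles.
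- **No unrolling.** The oracle regret is a fixed point of the Frank–Wolfe averaging step, so it enters the final bound with coefficient one.

The argument also improves the delay term (Table 1). In addition, it removes a circularity in the step size of the distributed theorem, described in Section 2.3.

*Table 1. Coefficient of $DG\sqrt B$ in the regret, including the oracle's part. Here $A\ge3$ is the parameter of [9] and $\rho$ is the spectral gap.*

| Algorithm | Stated in [9] | **This paper** |
|---|---|---|
| DeLMFW | $3(A+1)(1+\sqrt m)$ | $2\sqrt m$ |
| De2MFW | $3(A+1)(2\sqrt n/\rho+\sqrt m)$ | $2\sqrt m$ |

### 1.2 Related Work

**Online optimization with delayed feedback.** Quanrud and Khashabi [12] obtained $O(\sqrt B)$ regret under adversarial delays. Comparing a delayed learner with an undelayed one, and paying for the missing gradients, is a standard method [4, 7, 12]; see [13] for a recent general reduction. Lemma 1 applies it with the two tools of Kalai and Vempala [8]: the be-the-leader inequality and the overlap of shifted cubes. Wan et al. [16] treat delays with one linear optimization per round, at the price of larger regret. The use of one online oracle per Frank–Wolfe step follows Chen et al. [1]. Our induction over these steps is the usual one for approximate linear minimization [5].

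**Distributed online optimization.** The $O(1/k)$ consensus and tracking estimates for decentralized Frank–Wolfe go back to Wai et al. [15], and Thang et al. [14] developed an online version. Lemmas 2 and 3 are estimates of this kind. Our addition is to apply the second to a single delayed gradient, so that it bounds the delay error as well. We also use the known device of expanding each local loss at its own local iterate [2, 6, 11].

Qiu, Zhang and Achddou [10] have already separated the delay term from the network term, for a different algorithm that uses projections. They need neither smoothness nor knowledge of $B$, and their dependence on the spectral gap is better. We know of no analysis of De2MFW other than [9].

## 2 Regret of Projection-Free Algorithms under Delayed Feedback

Section 2.1 gives the assumptions and the oracle inequality. Sections 2.2 and 2.3 recall the two algorithms and state their guarantees. All proofs are in the Supplementary Material below.

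### 2.1 Preliminaries

Vectors carry the Euclidean norm and matrices the Frobenius norm, unless marked otherwise. The constants $D,G,\beta$ are positive.

**Assumption 1.** $\mathcal K$ is compact and convex, with diameter $D$.

**Assumption 2 (Lipschitz).** Each loss is convex and differentiable, and its gradient has norm at most $G$ on $\mathcal K$.

**Assumption 3 (Smoothness).** The gradient of each loss is $\beta$-Lipschitz on $\mathcal K$.

Throughout, the learning rate and the step sizes are

$$\zeta=\frac1{G\sqrt B},\qquad \eta_k=\min\{1,a/k\}\quad\text{with } a\ge3 .$$

**Online linear optimization oracles.** Let $h(u)$ be a measurable choice of minimizer of $\langle u,\cdot\rangle$ on $\mathcal K$. Let $\xi$ be uniform on $[0,1]^m$, and set $\Phi(u)=\mathbb E\,h(u+\xi)\in\mathcal K$. When its past feedback sums to $u$, Follow the Perturbed Leader (FTPL) returns $h(\zeta u+\xi)$. Its averaged form [3] returns $\Phi(\zeta u)$.

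Both forms occur in [9], and our results cover both. Different sampled oracles use independent perturbations. With averaged oracles, our bounds are deterministic. We write

$$\mathcal R_{T,\mathcal O}=\zeta DG^2T+\frac{\sqrt m\,D}{\zeta}\ \ge\ DG\sqrt{mB}\tag{1}$$

for the FTPL regret bound of [9, Lemma 1]. Appendix B.4 discusses other readings of this symbol.

**Delay mechanism.** In the next lemma, each loss vector is a sum of pieces $g^j_s$. The oracle receives an approximation $p^j_s$ of each piece, with delay $d^j_s$.

**Lemma 1.** *Let $g^j_s,p^j_s\in\mathbb R^m$ for $s\in[T]$ and $j\in[n]$. Suppose that each $g_s=\sum_jg^j_s$ has norm at most $G$, and let*

$$v_t=\Phi\Big(\zeta\sum_{(s,j):\ s+d^j_s\le t}p^j_s\Big).$$

*Then, for all $x\in\mathcal K$,*

$$\sum_{t=1}^T\langle g_t,v_t-x\rangle\le\frac{\sqrt m\,D}{\zeta}+\zeta\sqrt m\,DG\sum_{s,j}d^j_s\|p^j_s\|+D\sum_{s,j}\|g^j_s-p^j_s\| .$$

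### 2.2 Centralized Algorithm

The agent keeps one FTPL oracle $\mathcal O_k$ for each *level* $k\in[K]$.

> **Algorithm 1 (DeLMFW [9]).** In round $t$:
>
> 1. Start at any $x_{t,1}\in\mathcal K$. For $k\in[K]$, obtain $v_{t,k}$ from $\mathcal O_k$ and set $x_{t,k+1}=(1-\eta_k)x_{t,k}+\eta_kv_{t,k}$.
> 2. Play $x_t=x_{t,K+1}$.
> 3. For $k\in[K]$, give $\sum_{s\in\mathcal F_t}\nabla f_s(x_{s,k})$ to $\mathcal O_k$.

**Theorem 1.** *Under Assumptions 1–3, for all $a\ge3$ and $K\ge1$, Algorithm 1 satisfies*

$$\mathcal R_T\le 2DG\sqrt{mB}+\frac{3a\beta D^2T}{4K}.\tag{2}$$

*In particular, for $a=A=\max\{3,G/(\beta D)\}$ and $K=\lceil\sqrt T\rceil$,*

$$\mathcal R_T\le2\beta AD^2\sqrt T+3(A+1)\big(DG\sqrt B+\mathcal R_{T,\mathcal O}\big).\tag{3}$$

Inequality (3) is Theorem 1 of [9].

### 2.3 Distributed Algorithm

Let $W$ be a symmetric doubly stochastic matrix supported on the communication graph and its diagonal. Put

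$$J=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad\lambda=\|W-J\|_{\rm op},\qquad\rho=1-\lambda .$$

Thus $\lambda$ is the second largest absolute value of an eigenvalue of $W$, which is how it is used in [9]. We assume $\lambda<1$, as holds for the weights of [9] on a connected graph.

The matrices $X_{t,k}$ and $V_{t,k}$ have rows $x^i_{t,k}$ and $v^i_{t,k}$, where $v^i_{t,k}$ is the output of agent $i$'s oracle $\mathcal O^i_k$. Multiplication by $W$ is one exchange between neighbors.

> **Algorithm 2 (De2MFW [9]).** In round $t$:
>
> 1. Start at any $x^i_{t,1}\in\mathcal K$. For $k\in[K]$, set $X_{t,k+1}=(1-\eta_k)WX_{t,k}+\eta_kV_{t,k}$.
> 2. Agent $i$ plays $x^i_t=x^i_{t,K+1}$.
> 3. Let $\nabla_{t,k}$ have $i$-th row $\sum_{s\in\mathcal F^i_t}\nabla f^i_s(x^i_{s,k})$, and put $U_{t,0}=\nabla_{t,0}=0$. For $k\in[K]$, set $U_{t,k}=W(U_{t,k-1}+\nabla_{t,k}-\nabla_{t,k-1})$ and give its $i$-th row to $\mathcal O^i_k$.

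An agent with $\mathcal F^i_t=\emptyset$ takes part in step 3 with a zero gradient. The pseudocode of [9] leaves such an agent idle, but its neighbors' updates need its messages, and the analysis in [9] uses the recursion above.

**Lemma 2.** *For all $t$ and $j$,*

$$\|(I-J)X_{t,k}\|\le\frac{\sqrt n\,D\eta_k}{\rho}\quad(k\le K+1),\qquad\|x^j_{t,k+1}-x^j_{t,k}\|\le\frac{2\sqrt n\,D\eta_k}{\rho}\quad(k\le K).$$

Now follow one loss through step 3. Write $\gamma^j_{s,k}=\nabla f^j_s(x^j_{s,k})$ and $\gamma^j_{s,0}=0$. With $e_j$ the $j$-th unit vector of $\mathbb R^n$, define

$$P^j_{s,0}=0,\qquad P^j_{s,k}=W\big(P^j_{s,k-1}+e_j(\gamma^j_{s,k}-\gamma^j_{s,k-1})^\top\big).\tag{4}$$

We call the $i$-th row $p^{ij}_{s,k}$ of this matrix agent $i$'s *share* of $\gamma^j_{s,k}$. By linearity, $U_{t,k}=\sum_j\sum_{s\in\mathcal F^j_t}P^j_{s,k}$. The total feedback given to $\mathcal O^i_k$ before round $t$ is therefore

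$$\sum_{(s,j):\ s+d^j_s\le t}p^{ij}_{s,k},\tag{5}$$

which has the form required by Lemma 1.

**Lemma 3.** *Let $C=2\lambda\sqrt n\,(G+a\sqrt n\,\beta D)/\rho^2$. For all $s$, $j$ and $k\in[K]$,*

$$\sum_{i=1}^n\Big\|p^{ij}_{s,k}-\frac1n\gamma^j_{s,k}\Big\|\le\frac Ck .$$

To state the bound in the form of [9], let $k_0$ be the least nonnegative integer with $\lambda\le(k_0/(k_0+1))^2$, and put

$$C_d=k_0\sqrt n\,D,\qquad C_g=\sqrt n\max\Big\{\lambda\Big(G+\frac{\beta D}\rho\Big),\ k_0\beta(4C_d+aD)\Big\},\qquad A=\max\Big\{a,\frac{2\beta C_d+C_g}{\beta D}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3, for all $a\ge3$, $K\ge1$ and $i\in[n]$, Algorithm 2 satisfies*

$$\mathcal R^i_T\le2DG\sqrt{mB}+\frac{\Gamma T}K,\qquad\Gamma=\frac{3aD}{2\rho^2}\Big(\sqrt n\,G+(1+3n\lambda)\beta D\Big).\tag{6}$$

*In particular, for $a=\max\{3,3G/(2\beta D)\}$ and $K=\lceil\sqrt T\rceil$,*

$$\mathcal R^i_T\le(GC_d+2\beta AD^2)\sqrt T+3(A+1)\Big(2\sqrt n\,DG\Big(\frac\lambda\rho+1\Big)\sqrt B+\mathcal R_{T,\mathcal O}\Big).\tag{7}$$

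**Discussion.** Inequality (7) is the conclusion of Theorem 2 of [9]. That statement uses one number for both $a$ and $A$, so $A$ and $C_g$ are defined in terms of each other. With $\kappa=k_0\sqrt n$, the definitions give

$$A\ge4\kappa^2+(a+2)\kappa .\tag{8}$$

Hence $a=A$ is possible only when $k_0=0$, and in that case our parameters coincide with those of [9]. Theorem 2 thus covers the original statement whenever its parameters exist. It also gives the same formula on every connected network, while (6) covers every other choice of $a\ge3$.

## 3 Concluding Remarks

Each oracle of De2MFW sees the network only through late, slightly inexact shares of the agents' gradients. This observation reduces the distributed analysis to the centralized one, at an extra cost of $O(T/K)$. As in [9], the learning rate depends on $B$, and each round uses about $\sqrt T$ gradient evaluations and exchanges. It would be interesting to combine the argument with the adaptive learning rates of [10].

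## References

[1] L. Chen, C. Harshaw, H. Hassani, A. Karbasi. Projection-free online optimization with stochastic gradient: from convexity to submodularity. *ICML*, 2018.

[2] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

[3] E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2016.

[4] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. *JMLR*, 2022.

[5] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[6] D. Jakovetić, J. Xavier, J. M. F. Moura. Fast distributed gradient methods. *IEEE Transactions on Automatic Control*, 2014.

[7] P. Joulani, A. György, C. Szepesvári. Delay-tolerant online convex optimization: unified analysis and adaptive-gradient algorithms. *AAAI*, 2016.

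[8] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[9] T.-A. Nguyen, N. K. Thang, D. Trystram. Handling delayed feedback in distributed online optimization: a projection-free approach. *ECML PKDD*, 2024. Statements and numbering refer to arXiv:2402.02114.

[10] H. Qiu, M. Zhang, J. Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901, 2026.

[11] G. Qu, N. Li. Accelerated distributed Nesterov gradient descent. *IEEE Transactions on Automatic Control*, 2020.

[12] K. Quanrud, D. Khashabi. Online learning with adversarial delays. *NIPS*, 2015.

[13] A. Ryabchenko, I. Attias, D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[14] N. K. Thang, A. Srivastav, D. Trystram, P. Youssef. A stochastic conditional gradient algorithm for decentralized online convex optimization. *Journal of Parallel and Distributed Computing*, 2022.

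[15] H.-T. Wai, J. Lafond, A. Scaglione, E. Moulines. Decentralized Frank–Wolfe algorithm for convex and non-convex problems. *IEEE Transactions on Automatic Control*, 2017.

[16] Y. Wan, Y. Wang, C. Yao, W.-W. Tu, L. Zhang. Projection-free online learning with arbitrary delays. arXiv:2204.04964.

---

# Supplementary Material

We first deal with sampled oracles. In both algorithms, induction on $k$ shows that the iterates and the feedback of level $k$, in all rounds, depend only on the perturbations of levels below $k$. Conditioned on those perturbations, the level-$k$ gradients are fixed, and each level-$k$ output has mean equal to the averaged output. So Lemma 1 bounds the conditional expectation of the corresponding sum for sampled oracles. All other estimates below hold for every realization.

## A Analysis of Algorithm 1

### A.1 Auxiliary Lemmas

**Proof of Lemma 1.** *Stability.* The vectors $\Phi(u)$ and $\Phi(u')$ are the integrals of $h$ over the cubes $u+[0,1]^m$ and $u'+[0,1]^m$. Their common part cancels in the difference. The two remaining parts have equal volume, at most $\|u-u'\|_1$, and the averages of $h$ over them lie in $\mathcal K$. Hence

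$$\|\Phi(u)-\Phi(u')\|\le D\|u-u'\|_1\le\sqrt m\,D\|u-u'\| .\tag{9}$$

*Be the leader.* Put $p_t=\sum_jp^j_t$ and $\theta_t=\xi+\zeta\sum_{s\le t}p_s$, and let $z_t=\mathbb E\,h(\theta_t)$. Since $h(\theta_{t-1})$ minimizes $\langle\theta_{t-1},\cdot\rangle$,

$$\zeta\langle p_t,h(\theta_t)\rangle\le\langle\theta_t,h(\theta_t)\rangle-\langle\theta_{t-1},h(\theta_{t-1})\rangle .$$

Sum over $t$, use $\langle\theta_T,h(\theta_T)\rangle\le\langle\theta_T,x\rangle$, and take expectations. This gives

$$\zeta\sum_t\langle p_t,z_t-x\rangle\le\mathbb E\langle\xi,x-h(\xi)\rangle\le\sqrt m\,D .\tag{10}$$

*Conclusion.* Sum over $t$ the identity

$$\langle g_t,v_t-x\rangle=\langle p_t,z_t-x\rangle+\langle g_t,v_t-z_t\rangle+\langle g_t-p_t,z_t-x\rangle .\tag{11}$$

The first sum is at most $\sqrt m\,D/\zeta$ by (10). The vector $p^j_s$ enters $z_t$ but not $v_t$ exactly when $s\le t<s+d^j_s$, which happens in at most $d^j_s$ rounds. By (9), the second sum is therefore at most $\zeta\sqrt m\,DG\sum_{s,j}d^j_s\|p^j_s\|$. The third is at most $D\sum_{s,j}\|g^j_s-p^j_s\|$. ∎

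**Claim 1.** *Let $(r_k)_{k\ge1}$ be a finite or infinite real sequence, and let $c,Q\ge0$ and $\lambda=1-\rho\in[0,1)$.*

*(a) If $0\le r_k\le M$ and $r_{k+1}\le\lambda r_k+c/k$ for all $k$, then $r_k\le(M+c)/(\rho k)$.*

*(b) If $r_{k+1}\le(1-\eta_k)r_k+\eta_k(R+Q/k)$ for all $k$, then $r_{k+1}\le R+3Q/(2k)$.*

**Proof.** (a) We have $r_1\le M$ and $(k+1)r_{k+1}\le\lambda\,kr_k+c+M$. By induction, $kr_k\le(M+c)/\rho$.

(b) The bound is immediate when $\eta_k=1$. Otherwise $k>a$, and induction gives

$$r_{k+1}-R\le\frac{k-a}k\cdot\frac{3Q}{2(k-1)}+\frac{aQ}{k^2}=\frac Qk\Big(\frac32-\frac{3(a-1)}{2(k-1)}+\frac ak\Big)\le\frac{3Q}{2k},$$

because $3(a-1)/2\ge a$. ∎

### A.2 Proof of Theorem 1

Let $g_{t,k}=\nabla f_t(x_{t,k})$ and $H_k=\mathbb E\sum_t[f_t(x_{t,k})-f_t(x^*)]$. Smoothness and convexity give

$$f_t(x_{t,k+1})\le(1-\eta_k)f_t(x_{t,k})+\eta_kf_t(x^*)+\eta_k\langle g_{t,k},v_{t,k}-x^*\rangle+\tfrac12\eta_k^2\beta D^2 .$$

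Lemma 1, with $n=1$ and $p_s=g_s=g_{s,k}$, gives $\mathbb E\sum_t\langle g_{t,k},v_{t,k}-x^*\rangle\le2DG\sqrt{mB}$. Hence

$$H_{k+1}\le(1-\eta_k)H_k+\eta_k\Big(2DG\sqrt{mB}+\frac{a\beta D^2T}{2k}\Big).$$

Since $\mathcal R_T=H_{K+1}$, Claim 1(b) yields (2). Inequality (3) follows from (1) and (2). ∎

## B Analysis of Algorithm 2

### B.1 Auxiliary Lemmas

We use the identities $JW=WJ=J$ and $(I-J)W=W-J=(W-J)(I-J)$.

**Proof of Lemma 2.** Drop the index $t$. Any matrix $X$ with rows $x^i\in\mathcal K$ satisfies

$$\|(I-J)X\|^2=\frac1{2n}\sum_{i,j}\|x^i-x^j\|^2\le M^2,\qquad M=D\sqrt{n/2}.$$

This applies to $X_k$ and $V_k$. So $\delta_k=\|(I-J)X_k\|$ satisfies $\delta_k\le M$ and $\delta_{k+1}\le\lambda\delta_k+aM/k$. By Claim 1(a) and $a+1\le\sqrt2\,a$,

$$\delta_k\le\min\Big\{M,\frac{(a+1)M}{\rho k}\Big\}\le\frac{\sqrt n\,D\eta_k}\rho .$$

Next,

$$X_{k+1}-X_k=(I-J)WX_k-(I-J)X_k+\eta_k(V_k-WX_k).$$

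This matrix, and hence each of its rows, has norm at most $(1+\lambda)\delta_k+\sqrt n\,D\eta_k\le2\sqrt n\,D\eta_k/\rho$. ∎

**Proof of Lemma 3.** Drop the indices $s$ and $j$. Multiplying (4) by $J$ and telescoping shows that every row of $JP_k$ equals $\gamma_k/n$. By Cauchy–Schwarz, the sum to be bounded is at most $\sqrt n\,q_k$, where $q_k=\|(I-J)P_k\|$. Multiplying (4) by $I-J$ gives

$$q_0=0,\qquad q_{k+1}\le\lambda q_k+\lambda\|\gamma_{k+1}-\gamma_k\| .$$

The last norm is always at most $2G$, so $q_k\le2\lambda G/\rho$. For $k\ge1$ it is also at most $2a\sqrt n\,\beta D/(\rho k)$, by smoothness and Lemma 2. Claim 1(a) now gives $q_k\le2\lambda(G+a\sqrt n\,\beta D)/(\rho^2k)$. ∎

### B.2 Proof of Theorem 2

The regret never exceeds $DGT$, so in proving (6) we may assume $\sqrt{mB}\le T/2$. Bars denote averages over the agents. Put

$$g_{t,k}=\frac1n\sum_j\gamma^j_{t,k},\qquad H_k=\mathbb E\sum_t\big[F_t(\bar x_{t,k})-F_t(x^*)\big].$$

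*The oracles of one level.* By (5), Lemma 1 applies to $\mathcal O^i_k$ with $g^j_s=\gamma^j_{s,k}/n$ and $p^j_s=p^{ij}_{s,k}$. Average its conclusion over $i$. Lemma 3 bounds the errors of the shares, and also gives $\sum_i\|p^{ij}_{s,k}\|\le G+C/k$. There are $nT$ pairs $(s,j)$, and their delays sum to $nB$. Therefore

$$\begin{aligned}\mathbb E\sum_t\langle g_{t,k},\bar v_{t,k}-x^*\rangle&\le\frac{\sqrt m\,D}\zeta+\zeta\sqrt m\,DGB\Big(G+\frac Ck\Big)+\frac{DCT}k\\&=2DG\sqrt{mB}+\frac{DC(\sqrt{mB}+T)}k\ \le\ 2DG\sqrt{mB}+\frac{3DCT}{2k}.\end{aligned}\tag{12}$$

*One Frank–Wolfe step.* Drop the index $t$ and let $w=(1-\eta_k)\bar x_k+\eta_kx^*$. Since $JW=J$,

$$\bar x_{k+1}=(1-\eta_k)\bar x_k+\eta_k\bar v_k=w+\eta_k(\bar v_k-x^*).$$

Smoothness at $x^j_k$, followed by the convexity inequality $f^j(x^j_k)+\langle\gamma^j_k,w-x^j_k\rangle\le f^j(w)$, gives

$$f^j(\bar x_{k+1})\le f^j(w)+\eta_k\langle\gamma^j_k,\bar v_k-x^*\rangle+\frac\beta2\|\bar x_{k+1}-x^j_k\|^2 .$$

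By Lemma 2,

$$\frac1n\sum_j\|\bar x_{k+1}-x^j_k\|^2=\|\bar x_{k+1}-\bar x_k\|^2+\frac1n\|(I-J)X_k\|^2\le\frac{2\eta_k^2D^2}{\rho^2}.$$

Averaging over $j$ and using the convexity of $F$ at $w$, we obtain

$$F(\bar x_{k+1})\le(1-\eta_k)F(\bar x_k)+\eta_kF(x^*)+\eta_k\langle g_k,\bar v_k-x^*\rangle+\frac{\eta_k^2\beta D^2}{\rho^2}.$$

*Conclusion.* Sum over $t$, take expectations and insert (12):

$$H_{k+1}\le(1-\eta_k)H_k+\eta_k\Big(2DG\sqrt{mB}+\frac Qk\Big),\qquad Q=\Big(\frac{a\beta D^2}{\rho^2}+\frac{3DC}2\Big)T .$$

Claim 1(b) bounds $H_{K+1}$. By Lemma 2, playing $x^i_{t,K+1}$ instead of $\bar x_{t,K+1}$ costs at most $a\sqrt n\,DG/(\rho K)$ per round. Thus

$$\begin{aligned}\mathcal R^i_T-2DG\sqrt{mB}&\le\frac{3Q}{2K}+\frac{a\sqrt n\,DGT}{\rho K}\\&=\frac{DT}{\rho^2K}\Big[\Big(\frac92\lambda+a\rho\Big)\sqrt n\,G+\frac{3a}2(1+3n\lambda)\beta D\Big].\end{aligned}$$

Since $a\ge3$ and $\lambda+\rho=1$, we have $\frac92\lambda+a\rho\le\frac32a$. This proves (6). ∎

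### B.3 Recovering the Original Constants

It remains to check that (6) implies (7). Put $N=(1+3n\lambda)/\rho^2$. We claim that

$$N\le\frac{4A}9,\qquad\frac a\rho\le\frac{4A}3 .$$

If $k_0=0$, then $N=\rho=1$ and $A=a\ge3$, so both hold. If $k_0\ge1$, then

$$\frac1\rho\le\frac{(k_0+1)^2}{2k_0+1}\le\frac23(k_0+1).$$

Hence $1/\rho\le4\kappa/3$ and $\sqrt{n\lambda}/\rho\le2\kappa/3$. It follows that

$$N=\frac1\rho+\frac{(1+3n)\lambda}{\rho^2}\le\frac49(3\kappa+4\kappa^2),\qquad\frac a\rho\le\frac43a\kappa,$$

and (8) gives the claim.

For the stated $a$ we have $a\beta D^2=\max\{3\beta D^2,\frac32DG\}$, so

$$\Gamma\le\frac{2A\sqrt n\,DG}\rho+\frac{2A}3\,a\beta D^2\le2\beta AD^2+\frac{3A\sqrt n\,DG}\rho .$$

Using (1) and $T/K\le\sqrt T\le\sqrt B$ in (6) gives

$$\mathcal R^i_T\le2\mathcal R_{T,\mathcal O}+2\beta AD^2\sqrt T+\frac{3A\sqrt n\,DG}\rho\sqrt B .$$

Since $1/\rho=\lambda/\rho+1$, this is at most the right side of (7), term by term. ∎

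### B.4 A Remark on the Oracle Term

One may instead let $\mathcal R_{T,\mathcal O}\ge0$ be any bound on the regret of the oracles when the same feedback reaches them without delay. Let $L$ be a Lipschitz constant of $\Phi$, and use $z_{t-1}$ in place of $z_t$ in (11). The first sum is then the undelayed regret. So Lemma 1 holds with first term $\mathcal R_{T,\mathcal O}$, and with $L$ in place of $\sqrt m\,D$ in the second term.

The same proofs then give (2) and (6) with $\mathcal R_{T,\mathcal O}+2LG\sqrt B$ in place of $2DG\sqrt{mB}$. The trivial case in B.2 becomes $L\sqrt B>DT/2$. If $L\le D$, the same comparisons give (3) and (7) under this reading too.

The value $L=D$ is the one used in [9], where a stability constant appears in the proof of Lemma 2 but not in its statement. For noise uniform on the cube, this is an extra hypothesis. For example, if $\mathcal K$ is a diagonal segment in the plane, the best constant is $\sqrt2\,D$, because the density of $(\xi_1+\xi_2)/\sqrt2$ reaches $\sqrt2$. With the value (1), Theorems 1 and 2 need no such hypothesis.
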